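# Which Good Options Survive? An Example of Learning from Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian individuals choose in sequence among $d$ options. At most one option is bad and the rest are equally good. Private beliefs follow a symmetric Dirichlet law, and the prior is arbitrary. We show that if individuals see only how many predecessors chose each option, then every good option is chosen infinitely often. If they also see the order, and at least two options are good, then exactly two are chosen infinitely often. For uniform private beliefs and a symmetric prior we solve the count model exactly. The choices among good options form a Pólya urn, and market shares converge to a Dirichlet vector. The solution contains the two-option example of Smith and Sørensen (1994) and explains its closed form.

## 1. INTRODUCTION

Individuals choose one after another among $d$ restaurants. At most one is a lemon, and the others are equally good. Each individual has a private signal and sees how many predecessors went to each restaurant, but not in what order. Society may well identify the lemon. But what becomes of the good restaurants? Does one of them take the whole market?

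With two options, one of them surely bad, this is the model of Smith and Sørensen (1994) (hereafter SS). They removed the order of moves from the herding models of Banerjee (1992) and Bikhchandani, Hirshleifer and Welch (1992), and solved an example with uniform private beliefs. Their solution contains three curiosities. They did not recognize the distribution of the count. The chance that nobody errs is $2/\pi$. And their equation (8), which they found mysterious, makes the public belief a martingale under transition probabilities that belong to neither state.

Our question accounts for all three. Those transition probabilities describe a third state, in which *both* options are good, and in that state the choices are exactly a Pólya urn. This holds for every $d$, given uniform private beliefs and a symmetric prior. The chance that nobody chooses the lemon is then $\sin(\pi/d)/(\pi/d)$, and as $d\to\infty$ the Bayesian diners follow the Chinese restaurant process (Proposition 1).

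Our main result needs no closed form. It covers every symmetric Dirichlet law of private beliefs and every prior under which each option may be the lemon. When only counts are seen, all good options survive (Proposition 2). When the order is seen and at least two options are good, exactly two survive, however large $d$ is (Proposition 3). Thus publishing the order of purchases turns a market with many equally good products into a duopoly. With uniform private beliefs, each of the two survivors also comes arbitrarily close to monopoly infinitely often.

Later work on unordered histories asks whether society finds the better of two actions (Smith and Sørensen 2008; Monzón and Rapp 2014), whether the majority should be followed (Callander and Hörner 2009), and whether search costs can lead a good product to be ignored (Hendricks, Sorensen and Wiseman 2012). For ordered histories and many states, Kartik, Lee, Liu and Rappoport (2024) characterize when an optimal action is eventually taken. Our concern is which of several optimal actions are taken. Urns arise in Arthur and Lane (1993) and in Arieli, Babichenko and Mueller-Frank (2021), but individuals there do not draw the full Bayesian inference from the counts. We know of no earlier exact solution of the count model with more than two options, nor of an earlier form of the survival results.

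## 2. THE EXAMPLE

### 2.1 States and Private Signals

There are $d\ge2$ options and $d+1$ states. In state $s\in\{1,\dots,d\}$, option $s$ is a *lemon* and pays 0, while the others are *good* and pay 1. In state 0 all options are good. The common prior $\nu$ satisfies $\nu_1,\dots,\nu_d>0$. It is *symmetric* if these $d$ numbers are equal. The weight $\nu_0\geq 0$ has no effect on behavior. We write $P^s$ for the law of play in state $s$.

Fix $\alpha>0$. Each individual privately inspects every option and sees $Y=(Y_1,\dots,Y_d)$. Given the state, these variables are independent across options and individuals. They are Gamma distributed with unit scale, and with shape $\alpha$ for a good option and $\alpha+1$ for the lemon. The likelihood ratio of state $s$ to state 0 is therefore $Y_s/\alpha$.

The *private belief* about the location of the lemon is $Y/\sum_sY_s$. It has the Dirichlet$(\alpha,\dots,\alpha)$ law, both in state 0 and under the equal mixture of the other states. For $\alpha=1$ it is uniform on the simplex. For $\alpha=1$ and $d=2$, its distribution functions in the two lemon states are $p^2$ and $2p-p^2$, as in SS.

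### 2.2 Choices and Public Weights

An individual observes a history $h$. Except in Section 4.2 and Appendix B, $h$ is the vector $\mathbf n=(n_1,\dots,n_d)$ of past choice counts, with total $N=|\mathbf n|$. Define the *public weights*
$$a_s(h)=\nu_sP^s(h),\qquad s=1,\dots,d.$$
The posterior chance that $k$ is the lemon is proportional to $a_kY_k$, so the individual picks the $k$ that minimizes $a_kY_k$. Ties have probability zero.

Let $q^s_k$ be the chance that she picks $k$ in state $s$, and put $p_k=q_k^0$. These chances are positive, continuous in $a$, and unchanged when $a$ is rescaled. With $e_k$ the $k$th unit vector, the counts evolve by
$$P^s(\mathbf n)=\sum_{k:\,n_k\ge1}P^s(\mathbf n-e_k)\,q^s_k(\mathbf n-e_k),\qquad s=0,\dots,d. \tag{1}$$

Below, $c$ and $C$ are positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. The first lemma is proved in Appendix A.

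**Lemma 1 (Choice Probabilities)** *Let $m=\min_t a_t$, and let $s\ne k$ be options. The following hold with constants that depend only on $d$ and $\alpha$.*

*(a) $p_k\asymp q^s_k\asymp(m/a_k)^\alpha$ and $q^k_k\asymp(m/a_k)^{\alpha+1}$.*

*(b) $q^k_k<p_k\le q^s_k$ and $a_kq^k_k\le a_sq^s_k$.*

*(c) $\sum_{t=1}^dq^t_k=d\,p_k$.*

*(d) There is $\delta>0$ such that $q^k_k\le(1-\delta)p_k$ whenever $a_k\ge a_s$.*

*(e) If $\alpha=1$, let $M=(\sum_t1/a_t)^{-1}$. Then $p_k=M/a_k$, $q^s_k=p_k(1+p_s)$ and $q^k_k=p_k^2$.*

### 2.3 Closed Form Solutions

Put $\theta=1/d$ and $(x)_n=x(x+1)\cdots(x+n-1)$.

**Lemma 2 (Closed Form)** *Let $\alpha=1$ and let the prior be symmetric. Then for all options $k$ and $s$,*
$$p_k(\mathbf n)=\frac{n_k+\theta}{N+1},\qquad P^0(\mathbf n)=\prod_{t=1}^d\frac{(\theta)_{n_t}}{n_t!},\qquad P^s(\mathbf n)=K_N\,\frac{\theta}{n_s+\theta}\,P^0(\mathbf n),$$
*where $K_N=(1+\theta)_N/N!$.*

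*Proof:* The third formula gives $a_s\propto1/(n_s+\theta)$, and so implies the first by Lemma 1(e). All three hold for $N=0$. Assume them for total $N-1$, and let $|\mathbf n|=N$.

Write $Q=\prod_t(\theta)_{n_t}/n_t!$. For $n_k\ge1$,
$$P^0(\mathbf n-e_k)\,p_k(\mathbf n-e_k)=Q\,n_k/N.$$
Summing over $k$ gives $P^0(\mathbf n)=Q$. By Lemma 1(e), the $k$th term of (1) in state $s$ is
$$K_{N-1}\,\theta\,Q\,\frac{n_k}{N}\left[\frac1N+\frac{\mathbf 1\{k\ne s\}}{n_s+\theta}\right].$$
These terms add up to
$$K_{N-1}\,\theta\,Q\,\frac1N\left[1+\frac{N-n_s}{n_s+\theta}\right]=K_N\,\frac{\theta}{n_s+\theta}\,Q. \qquad\diamond$$

For $d=2$ this is Lemma 2 of SS. Their distribution is thus a Pólya urn distribution, reweighted by $1/(n_s+\theta)$. By Lemma 1(c), the averaged transition probabilities in their equation (8) are those of state 0. That equation says that the composition of the urn is a martingale.

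## 3. CONVERGENCE OF MARKET SHARES

A *Pólya urn with weight $\theta$* draws each color with probability proportional to $\theta$ plus the number of its earlier draws. Its color frequencies converge almost surely to a Dirichlet$(\theta,\dots,\theta)$ vector (see Pemantle 2007).

**Proposition 1 (Rational Urn)** *Suppose only counts are observed, $\alpha=1$, and the prior is symmetric.*

*(a) In every state, the successive choices of good options form a Pólya urn with weight $1/d$. Their market shares converge almost surely to a Dirichlet$(1/d,\dots,1/d)$ vector.*

*(b) If there is a lemon, this urn is independent of the dates at which the lemon is chosen. The total number $J$ of lemon choices is almost surely finite, with*
$$P^s(J=j)=\frac{\sin\pi\theta}{\pi}\,\frac{(\theta)_j}{j!\,(j+\theta)},\qquad j=0,1,2,\dots$$

*Proof:* In state 0, part (a) is the first formula of Lemma 2.

In state $s\ge1$ the lemon is chosen with probability $p_s^2$, which depends only on $n_s$ and $N$. Given that it is not chosen, option $k$ is chosen with probability
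$$\frac{p_k(1+p_s)}{1-p_s^2}=\frac{n_k+\theta}{\sum_{t\ne s}(n_t+\theta)}.$$
This depends only on the counts of the good options. So the process can be built from a chain that fixes the dates of lemon choices, and an independent urn that supplies the other choices.

Summing Lemma 2 over the good counts by Vandermonde's identity,
$$P^s(n_s=j\text{ at date }N)=K_N\,\frac{\theta}{j+\theta}\,\frac{(\theta)_j}{j!}\,\frac{(1-\theta)_{N-j}}{(N-j)!}.$$
The product of the first and last factors tends to $1/[\Gamma(1+\theta)\Gamma(1-\theta)]=\sin(\pi\theta)/(\pi\theta)$. This gives the stated value of $P^s(J=j)$. These values sum to one, because
$$\sum_{j\ge0}\frac{(\theta)_j}{j!\,(j+\theta)}=\int_0^1t^{\theta-1}(1-t)^{-\theta}\,dt=\frac{\pi}{\sin\pi\theta}.$$
Hence $J<\infty$, and the market shares have the same limit as the urn frequencies. $\diamond$

Nobody errs with probability $\sin(\pi/d)/(\pi/d)$, which is $2/\pi$ when $d=2$.

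Now let $d\to\infty$. In any state, individual $N+1$ joins a restaurant having $n_k\geq1$ customers with limiting probability $n_k/(N+1)$, and tries a new one with limiting probability $1/(N+1)$. This is the Chinese restaurant process (Aldous 1985). In the limit, the first $N$ diners are grouped like the cycles of a uniform random permutation.

## 4. SURVIVAL

An option *survives* if it is chosen infinitely often. Throughout this section, $\alpha>0$ and the prior are arbitrary.

### 4.1 When Only Counts Are Observed

A neglected option is tried again only if the public is not too sure that the popular ones are sound. The next inequality limits how sure it can be. Its proof adapts the entropy argument for kinetic schemes in gas dynamics (Perthame 1990; Bouchut 1999). Constants in this subsection may depend on the prior and on the fixed integer $j$ below.

**Lemma 3 (Entropy Inequality)** *For every set $B$ of count vectors with the same total,*
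$$P^0(B)^{1+d\alpha}\le|B|\prod_{s=1}^dP^s(B)^\alpha .$$

*Proof:* At each count vector put
$$T=\prod_sa_s^{\alpha/(1+d\alpha)},\qquad \xi_s=\alpha T/a_s .$$
On $(0,\infty)^d$ define the measure $\lambda(dz)=\prod_s[\alpha^\alpha z_s^{\alpha-1}/\Gamma(\alpha)]\,dz$. Then $e^{-\xi\cdot z}\lambda(dz)$ has mass $\prod_s(\alpha/\xi_s)^\alpha=T$. It is $T$ times the law, in state 0, of the vector with coordinates $Y_s/\xi_s=a_sY_s/(\alpha T)$.

Option $k$ is chosen when this vector lies in the cone $\mathcal C_k=\{z_k=\min_t z_t\}$. Neither $\lambda$ nor the cones depend on the history. Since $Y_s/\alpha$ is the likelihood ratio, and by Lemma 1(c),
$$\int_{\mathcal C_k}e^{-\xi\cdot z}d\lambda=Tp_k,\qquad \int_{\mathcal C_k}z_se^{-\xi\cdot z}d\lambda=a_sq^s_k,\qquad \int_{\mathcal C_k}(\xi\cdot z)\,e^{-\xi\cdot z}d\lambda=d\alpha\,Tp_k .$$

Fix $\mathbf n\neq\mathbf 0$, and write $\xi=\xi(\mathbf n)$ and $\xi'=\xi(\mathbf n-e_k)$. By convexity,
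$$e^{-\xi\cdot z}\ge e^{-\xi'\cdot z}\,(1+\xi'\cdot z-\xi\cdot z).$$
Integrate over $\mathcal C_k$ and sum over those $k$ with $n_k\ge1$. The cones overlap only in null sets, so (1) gives
$$T(\mathbf n)\ge(1+d\alpha)\sum_kT(\mathbf n-e_k)\,p_k(\mathbf n-e_k)-\xi\cdot a(\mathbf n).$$
But $\xi\cdot a(\mathbf n)=d\alpha\,T(\mathbf n)$. Hence $T(\mathbf n)\ge\sum_kT(\mathbf n-e_k)p_k(\mathbf n-e_k)$, and induction yields $T(\mathbf n)\ge T(\mathbf 0)P^0(\mathbf n)$. That is,
$$P^0(\mathbf n)\le\prod_sP^s(\mathbf n)^{\alpha/(1+d\alpha)}. \tag{2}$$
Sum over $B$ and apply Hölder's inequality. $\diamond$

We next compare the flows of probability in two lemon states $k\ne s$. By Lemma 1(a) and (b),
$$a_sq^s_s\le a_sp_s\le C\,(a_kq^k_s)^{\alpha/(1+\alpha)}(a_sq^s_k)^{1/(1+\alpha)}, \tag{3}$$
since the last two expressions are both of order $m^\alpha a_s^{1-\alpha}$. Note that for any set $\mathcal R$ of count vectors, $\sum_{\mathcal R}a_tq^t_l$ is $\nu_t$ times the expected number of choices of $l$ made from $\mathcal R$ in state $t$.

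**Lemma 4 (Neglect and Error)** *Fix options $k\ne s$ and an integer $j\ge0$. Let $f(r)$ be the chance, in state $s$, that the counts ever satisfy both $n_k\le j$ and $n_s\ge r$. Then $f(r)\le C(r+1)^{-1/\alpha}$.*

*Proof:* For $r\ge1$ let $\mathcal R=\{\mathbf n:n_k\le j,\ r\le n_s<2r\}$. Any path makes at most $r$ choices of $s$ from $\mathcal R$, and a path counted by $f(2r)$ makes exactly $r$. Any path makes at most $j+1$ choices of $k$ from $\mathcal R$, and none unless it is counted by $f(r)$. Therefore
$$\sum_{\mathcal R}a_sq^s_s\ge\nu_s\,rf(2r),\qquad \sum_{\mathcal R}a_kq^k_s\le r,\qquad \sum_{\mathcal R}a_sq^s_k\le(j+1)f(r).$$
By (3) and Hölder's inequality, $f(2r)^{1+\alpha}\le Cf(r)/r$.

So $g(r)=r^{1/\alpha}f(r)$ satisfies $g(2r)^{1+\alpha}\le Cg(r)$, and is bounded along the powers of two. The claim follows because $f$ is nonincreasing. $\diamond$

**Proposition 2 (All Survive)** *Suppose only counts are observed. For every $\alpha$, prior and state, almost surely every good option survives.*

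*Proof:* Fix a good option $k$ and an integer $j\ge0$. We show that the final count of $k$ equals $j$ with probability zero.

STATE 0. At a date $N>2j$, cover $\{n_k\le j\}$ by the boxes
$$B=\{|\mathbf n|=N,\ n_k\le j,\ r_s\le n_s+1<2r_s\text{ for all }s\ne k\},$$
where the $r_s$ are powers of two. At most $(1+\log_2(N+1))^{d-1}$ boxes are nonempty.

In a nonempty box some $r_t$ is at least $cN$, and $n_t$ is determined by the other counts. Hence $|B|\le CN^{-1}\prod_{s\ne k}r_s$. Lemma 4 gives $P^s(B)^\alpha\le C/r_s$ for $s\neq k$, and $P^k(B)\le1$. By Lemma 3,
$$P^0(B)^{1+d\alpha}\le C/N.$$
Summing over boxes, $P^0(n_k\le j\text{ at date }N)\to0$.

STATE $s\geq1$. Let $F_r=\{\mathbf n:n_k=j,\ n_s=r\}$ and $\varepsilon_r=\sum_{F_r}a_sq^s_k$. A path chooses $k$ at most once from $\bigcup_rF_r$, so $\sum_r\varepsilon_r\le1$. Likewise $\sum_{F_r}a_kq^k_s\le1$. By (3) and Hölder's inequality,
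$$\sum_{F_r}a_sq^s_s\le\sum_{F_r}a_sp_s\le C\varepsilon_r^{1/(1+\alpha)}. \tag{4}$$

If the final count of $k$ is $j$ and the lemon survives, then the lemon is chosen from $F_r$ for all large $r$. By (4) the chance of such a choice tends to zero as $r\to\infty$. So this event is null, by Fatou's lemma.

It remains to exclude, for each $r$, the event $E_N$ that the counts lie in $F_r$ at all dates from $N$ on. By Lemma 1(b), the choice distributions in states $s$ and 0 differ in total variation by $p_s-q^s_s\le p_s$. At date $N$, start a state-0 chain from the current position of the state-$s$ chain, and couple their steps maximally until they separate.

Every count vector has positive probability in state 0, so by the first part the state-0 chain almost surely leaves $F_r$. On $E_N$ the two chains must therefore separate at a step taken from $F_r$. Hence
$$P^s(E_N)\le\sum_{\mathbf n\in F_r,\ |\mathbf n|\ge N}P^s(\mathbf n)\,p_s(\mathbf n),$$
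which tends to zero by (4). The events $E_N$ increase with $N$, so all are null. $\diamond$

### 4.2 When the Order Is Observed

Now let $h$ be the ordered list of past choices. A choice of $k$ multiplies $a_s$ by $q^s_k$. By Lemma 1(b), the option chosen last always has the smallest weight. This is the overturning principle of Smith and Sørensen (2000). We show that two options which take turns in the lead clear each other of suspicion so quickly that the others may never be tried again.

**Proposition 3 (Two Survive)** *Suppose the order is observed, and consider a state with at least two good options.*

*(a) For every $\alpha$ and prior, almost surely exactly two options survive, and both are good.*

*(b) If $\alpha=1$, then almost surely the market share of each survivor has limit superior 1 and limit inferior 0.*

*Proof:* Part (b) is proved in Appendix B. Part (a) takes four steps.

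STEP 1: THE LEMON DOES NOT SURVIVE. In state $s\ge1$, each ratio $a_t/a_s$ is a nonnegative martingale, and so has a finite limit. If $s$ is chosen infinitely often, all these limits are at least 1. But for $t\ne s$, a choice of $s$ multiplies $a_t/a_s$ by $q^t_s/q^s_s$. This factor is continuous and exceeds 1 at the limit point, which contradicts convergence.

STEP 2: NO GOOD OPTION SURVIVES ALONE. Otherwise there are a good option $k$ and a finite history after which, with positive probability, everyone chooses $k$. Along this continuation, $p_t$ is summable for every good $t\ne k$, by Lemma 1(a). Fix one such $t$.

If there is a lemon $s$, then $a_s$ has a positive limit along the continuation, while $a_t\le1$. So $p_s/p_t\asymp(a_t/a_s)^\alpha$ is bounded, and $p_s$ is summable too.

In either case $1-q^k_k\le C\sum_{l\ne k}p_l$ is summable, so $a_k$ has a positive limit. Then $p_t\asymp(a_k/a_t)^\alpha$ is bounded away from zero, a contradiction.

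STEP 3: A PAIR CAN LOCK IN. *There is $\eta>0$ such that, after any history whose last two choices are distinct good options $k$ and $l$, all later choices lie in $\{k,l\}$ with probability at least $\eta$.*

We may assume $d\geq3$. By Lemma 1(b), every string of choices from $\{k,l\}$ is at least as likely in a lemon state $s\notin\{k,l\}$ as in state 0. So we may work in state 0.

Let $b_s$ be $a_s/P^0(h)$, multiplied by the constant that makes $\min_sb_s=1$ at the given history. In this step $m$ denotes the current value of $\min_sb_s$. Each $b_s$ is a martingale, and a choice of $t$ multiplies it by $q^s_t/p_t$. By Lemma 1(a) and (b), that choice moves $b_t$ to a value of order $m$, and multiplies every other weight by a factor in $[1,C]$. Two facts follow.

* After any two distinct consecutive choices, both chosen options have weight at most $Cm$.
* As long as only $k$ and $l$ are chosen, all other weights remain at least 1.

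First let $k$ and $l$ continue to alternate. By the first fact, each such choice has probability at least $c$. When it is the turn of $k$, we have $b_k\ge b_l$, so Lemma 1(d) gives $z=q^k_k/p_k\le1-\delta$. Lemma 1(b) and (c) give $q^l_k/p_k\le2-z$. So the product $b_kb_l$ is multiplied by at most $z(2-z)\le1-\delta^2$, and likewise on the turn of $l$. Meanwhile $b_k\asymp b_l$.

Put $\kappa=\min(\alpha,1/2)$ and $V=b_k^\kappa+b_l^\kappa$. For any $\varepsilon\in(0,1)$, we have shown that alternation brings $V$ below $\varepsilon$ with probability bounded below in terms of $\varepsilon$, $d$ and $\alpha$ alone.

From there on, use that $V$ is a nonnegative supermartingale. It ever reaches 1 with probability at most $\varepsilon$. Consider a date before it does so, and before any third option is chosen. Say $m=b_l\le b_k<1$. By the second fact, a third option is chosen at this date with probability at most $Cm^\alpha$.

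Let $Z$ be the factor that multiplies $b_k$ at this date. Since $EZ=1$, the expected fall in $b_k^\kappa$ is
$$b_k^\kappa\,E[1-Z^\kappa+\kappa(Z-1)].$$
The bracket is nonnegative. It is at least $c$ when $k$ is chosen, because then $Z\le1-\delta$. So the expected fall in $V$ is at least
$$c\,b_k^\kappa p_k\ge c\,b_k^{\kappa-\alpha}m^\alpha\ge c\,m^\alpha .$$
The expected falls add up to at most $\varepsilon$. Hence a third option is ever chosen with probability at most $(C+1)\varepsilon$. Choosing $\varepsilon$ small proves the claim.

STEP 4. Let $A$ be the event that at most two options survive. By Steps 1 and 2, histories of the kind in Step 3 almost surely occur infinitely often. At each of them, $A$ has conditional probability at least $\eta$. These conditional probabilities converge to the indicator of $A$, by Lévy's zero–one law. So $A$ holds almost surely, and Steps 1 and 2 complete the proof. $\diamond$

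## 5. OTHER PRIORS?

Return to counts, with $\alpha=1$. The exact urn of Proposition 1 uses a symmetric prior, and one might fear that any asymmetry would drive the shares to a few predictable values. In state 0 it does not. We do not prove almost sure convergence of the shares for asymmetric priors. We prove that their distribution stays diffuse, and that choice probabilities track the shares on average.

Put $x_k=n_k+1/d$ and $X=N+1$. Let $D_N$ be the total variation distance between $(p_k)$ and $(x_k/X)$ at date $N$. Let $\mu_N$ be the law of the counts after $N$ draws from a $d$-color Pólya urn with weight $1/(d+1)$. Constants here may depend on the prior.

**Proposition 4 (Diffuse Shares)** *Suppose only counts are observed and $\alpha=1$. For every prior:*

*(a) $P^0(B)\le C\mu_N(B)^{1/(d+1)}$ for all $N$ and all sets $B$ of count vectors with total $N$. Hence every weak limit point of the law of the market shares in state 0 has a density on the simplex.*

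*(b) $\sum_N(E^0D_N)^2/(N+1)<\infty$.*

*Proof:* We build a decreasing functional, in the spirit of the relative entropy method of Dafermos (1979).

Let $\varepsilon=1/(d(d+1))$. Define $g(1/d)=g(1)=1$ and $g(x+1)=g(x)(1-\varepsilon/x-\varepsilon^2/x^2)$, so that $g(x)\asymp x^{-\varepsilon}$. Put $\phi(\mathbf n)=g(X)\prod_kg(x_k)$. For $u,v\in[0,1/3]$ we have $(1-u-u^2)(1-v-v^2)\le1-u-v$. Hence
$$\phi(\mathbf n+e_k)\le\phi(\mathbf n)\,[1-\varepsilon(1/x_k+1/X)]. \tag{5}$$

Define
$$\Lambda_N=\sum_{|\mathbf n|=N}\phi(\mathbf n)\sum_sx_sa_s(\mathbf n).$$
At each $\mathbf n$ put $\rho_k=p_kX/x_k$, $R=\sum_k\rho_k$ and $S=\sum_k1/\rho_k$. Lemma 1(e) gives $x_sa_s=MX/\rho_s$. By (1), $\Lambda_{N+1}=\sum_{|\mathbf n|=N}\sum_k\phi(\mathbf n+e_k)W_k$, where
$$W_k=\sum_s(x_s+\mathbf 1\{s=k\})\,a_sq^s_k=Mp_k+MXp_k\,(1+S-1/\rho_k).$$
Using $\sum_kp_k=\sum_kp_k/\rho_k=1$, we find
$$\sum_kW_k=M+\sum_sx_sa_s,\qquad \sum_k\Big(\frac1{x_k}+\frac1X\Big)W_k\ge M\,[(1+R)(1+S)-d-1].$$
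Let $\Delta=(1+R)(1+S)-(d+1)^2$. The last bracket equals $\Delta+1/\varepsilon$, so (5) yields
$$\Lambda_{N+1}\le\Lambda_N-\varepsilon\sum_{|\mathbf n|=N}\phi M\Delta. \tag{6}$$
With $\rho_0=1$, we have $\Delta=\sum_{0\le i<j\le d}(\rho_i-\rho_j)^2/(\rho_i\rho_j)\geq0$. So $\Lambda_N\le\Lambda_0$.

Stirling's formula gives $\mu_N(\mathbf n)\asymp X^{1/(d+1)}\prod_kx_k^{-d/(d+1)}$. Let $G=(\prod_sx_sa_s)^{1/d}$. By (2),
$$\phi\,G\ge c\,H,\qquad\text{where } H(\mathbf n)=P^0(\mathbf n)^{1+1/d}\mu_N(\mathbf n)^{-1/d}.$$

For (a), the inequality $dG\le\sum_sx_sa_s$ gives $\sum_{|\mathbf n|=N}H\le C$. Hölder's inequality gives
$$P^0(B)\le\Big(\sum_BH\Big)^{d/(d+1)}\mu_N(B)^{1/(d+1)}.$$
Under $\mu_N$ the shares converge in law to a Dirichlet vector. Applying the bound to small neighborhoods of a compact Lebesgue-null set shows that every weak limit point gives that set mass zero.

For (b), let $\rho_*=\min_{k\geq1}\rho_k\le1$. Then
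$$D_N=\sum_k(x_k/X)(1-\rho_k)^+\le1-\rho_*,\qquad \Delta\ge(1-\rho_*)^2/\rho_*,\qquad MX=G\Big(\prod_k\rho_k\Big)^{1/d}\ge G\rho_* .$$
So $\phi M\Delta\ge cHD_N^2/X$. By Jensen's and Hölder's inequalities,
$$(E^0D_N)^2\le\big(E^0D_N^{2d/(d+1)}\big)^{(d+1)/d}\le\sum_{|\mathbf n|=N}HD_N^2 .$$
Summing (6) over $N$ finishes the proof. $\diamond$

## A. OMITTED PROOF OF LEMMA 1

Throughout, $q^t_k=E^0[Y_t;\ k\text{ is chosen}]/\alpha$ for every option $t$.

(a) Let $\beta\in\{\alpha,\alpha+1\}$ be the shape of $Y_k$ in the given state. Option $k$ is chosen if $Y_k<m/a_k$ and all other coordinates exceed 1. This has probability of order $(m/a_k)^\beta$.

The matching upper bound is trivial if $a_k=m$. Otherwise take $t\neq k$ with $a_t=m$. Choosing $k$ requires $Y_k\le(m/a_k)Y_t$. This has probability at most $C(m/a_k)^\beta$, since $\Pr(Y_k\le y)\le y^\beta/\Gamma(\beta+1)$.

(b) The signal in state $t$ is obtained from the signal in state 0 by adding an independent standard exponential $U$ to $Y_t$. This can change the choice only by moving it away from $t$, and it does so with positive probability. Hence $q^k_k<p_k\le q^s_k$. The last inequality holds because $a_kY_k\le a_sY_s$ whenever $k$ is chosen.

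(c) In state 0, the sum $\sum_tY_t$ has mean $d\alpha$ and is independent of $Y/\sum_tY_t$, which determines the choice.

(d) In the coupling of (b) for state $k$, consider the event that $Y_k<m/a_k$, all other coordinates lie in $(1,2)$, and $U>2$. Its probability is of order $p_k$. On this event $k$ is chosen in state 0. It is not chosen in state $k$, because $a_k(Y_k+U)>2a_s>a_sY_s$.

(e) In state 0, the $a_tY_t$ are independent exponentials with means $a_t$. Their minimum has mean $M$ and is independent of the minimizer, which is $k$ with probability $M/a_k$. Given that $k$ is the minimizer, $a_sY_s$ exceeds the minimum by an exponential with mean $a_s$. So $a_sq^s_k=p_k(M+a_s)$ and $a_kq^k_k=p_kM$. $\diamond$

## B. OMITTED PROOF OF PROPOSITION 3(b)

Fix a history ending in two distinct good options. Call these the *pair*, and the other options *outsiders*. Consider the auxiliary chain that starts from this history, updates the weights as usual, and chooses only within the pair, with probabilities proportional to $p$.

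By Lemma 1(e), every string of choices from the pair is at least as likely in this chain as in the true process. There are countably many starting histories. So by part (a), it suffices to prove the claim almost surely for the auxiliary chain.

Up to a common factor, a choice replaces the chosen option's weight by $M$ and adds $M$ to every other weight. So the pair always holds the two smallest weights. Let $k$ be the option chosen last, so that $p_k\geq 1/d$. Let $l$ be its partner, and put $u=a_l/a_k$. The next individual switches to $l$ with probability $1/(1+u)$.

After a switch, the new value of $u$ is $1+1/p_k\in[2,d+1]$. Without a switch it is $u+2+w$, where
$$w=\sum_{t\text{ outsider}}\frac{a_l}{a_t}\le\min\{d-2,\ d\,u\,o\},\qquad o=\sum_{t\text{ outsider}}p_t .$$

A choice of $i$ replaces each outsider's $p_t$ by $p_t/(1+p_t)$ divided by $1+\sum_{r\ne i}p_r/(1+p_r)$. Thus $o$ never rises, and each switch multiplies it by at most $\zeta=(d+1)/(d+2)$.

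Divide the choices into maximal runs of a single option. Let $L_i$ be the length of the run that begins with the $i$th further switch, and let $S_i$ be the number of individuals before that run. Let $\Pr_i$ denote probability conditional on the history up to and including that switch. If $u_j$ is the value of $u$ after $j$ choices in the run, then
$$\Pr\nolimits_i(L_i>n)=\prod_{j\le n}\frac{u_j}{1+u_j}.$$

We always have $2j\le u_j\le dj+1$. For $j\le\zeta^{-i/2}$, the bound $w\le d\,u\,\zeta^i$ improves this to $u_j\le2j+C$. Hence, for $n\geq1$,
$$cn^{-1/2}\le\Pr\nolimits_i(L_i>n)\le Cn^{-1/d},\qquad\text{and}\qquad \Pr\nolimits_i(L_i>n)\le Cn^{-1/2}\ \text{ if } n\le\zeta^{-i/2}. \tag{7}$$
By the Borel–Cantelli lemma, $L_i\le i^{2d}$ eventually. So $S_i\le\zeta^{-i/2}$ eventually.

The rest follows an idea familiar from sums with infinite mean (Kesten 1970). We use Lévy's theorem that a sum of adapted $[0,1]$-valued variables and the sum of their one-step conditional expectations almost surely converge or diverge together (Doob 1953, Chapter VII).

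Since $S_{i+1}=S_i(1+L_i/S_i)\to\infty$, the series $\sum_i\min(L_i/S_i,1)$ diverges. By (7), the conditional expectation of its $i$th term is eventually at most $CS_i^{-1/2}$. Hence $\sum_iS_i^{-1/2}=\infty$. As $S_i$ increases, this series diverges over even $i$ and over odd $i$ separately.

For any positive integer $K$, (7) gives $\Pr_i(L_i>KS_i)\ge c(KS_i)^{-1/2}$. So $L_i>KS_i$ for infinitely many $i$ of each parity. Each member of the pair therefore holds a share above $K/(K+1)$ infinitely often. As $K$ is arbitrary, the claim follows. $\diamond$
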